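# A Short Proof of Convergence for Adaptive Observer-based Synchronization of Nonpassifiable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short self-contained proof is given of the theorem of Nikiforov, Fradkov and Andrievsky on the augmented error observer for bounded master systems of any relative degree. It consists of one Lyapunov inequality and one passage to the limit along time shifts. Excitation of the filtered regressor is never needed. Output synchronization is proved for locally bounded nonlinearities. Parameter convergence is proved when the regressor is a continuous function of the output, is persistently exciting, and passes through a transfer function without zeros on the imaginary axis. Continuity is implicit in the original proof and cannot be dropped. The argument also covers the robust observer and, under corrected hypotheses, high-order tuners and output-dependent system matrices.

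## I. Introduction

Adaptive synchronization lets a receiver recover a message stored in the parameters of a chaotic transmitter. Observers designed by passification [2] do this only for relative degree at most one. Nikiforov, Fradkov and Andrievsky [1] removed the restriction by means of the augmented error [3]. Their basic result, [1, Theorem 1], says that the outputs synchronize. It also says that the parameters are recovered if the regressor $\varphi$ is persistently exciting (PE) and the transfer function $H$ of the error model is minimum phase.

Parameter recovery is the difficult part, and for it [1] refers to the standard theory [4]. That theory proceeds in two stages.

1. The filtered regressor $H(p)[\varphi]$ is shown to be PE. This takes a separate lemma on stable minimum phase filters whose input has a bounded derivative [5, Lemma 2.6.7]. See [6] for generalizations and [7, Lemma 4.4] for a recent use of the method.
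2. The gradient algorithm is shown to converge for a PE regressor. This is done by uniform complete observability or by integral estimates on a moving window. Both proofs are reproduced in [8].

The second stage can be shortened when no rate is wanted, but the shortest proofs known to us still need the first.

In this paper both stages are removed, along with the appeal to Barbalat's lemma or the LaSalle–Yoshizawa theorem. We shift time to infinity. In the limit the parameter error is a constant $v$ and the output error is zero. The signal $\varphi^Tv$ then solves a constant coefficient equation and is bounded on the whole time axis, so it vanishes. Excitation of $\varphi$ itself gives $v=0$. Apart from elementary calculus and linear differential equations, only the Arzelà–Ascoli theorem is used.

The ingredients are classical. The Lyapunov functions are the usual ones, and the variable $\delta$ below comes from the proof of [1, Theorem 3]. Limits of time shifts underlie the Krasovskii–LaSalle principle and its extensions [9], [10]. The closest argument we know is that of Delli Priscoli, Marconi and Isidori [11]. In a regulation problem, they eliminate a constant parameter error on a limit set using boundedness in backward time and an excitation hypothesis. The contribution here is to apply such a limit to the unaugmented error equation, which makes the filter lemma unnecessary.

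Section III proves the main theorem (Theorem 1) and then treats the other two noiseless schemes of [1]. Section IV deals with noise, and Section V with the Lorenz system. Theorems 1 and 4 of [1] are obtained in full, with the continuity just mentioned. Theorems 2, 3 and 5 of [1] fail if read literally. We prove corrected versions and give counterexamples to the literal ones.

## II. Problem Statement

As in [1], the master system is
$$\dot x=Ax+\varphi_0(y)+b\varphi(y)^T\theta,\qquad y=c^Tx, \tag{1}$$
with state $x\in\mathbb R^n$ and an unknown constant $\theta\in\mathbb R^m$. The receiver knows $A,b,c,\varphi_0,\varphi$ and measures $y_r=y+\xi$, where the noise $\xi$ is bounded. All functions are Borel measurable, and differential equations hold almost everywhere.

**Assumption 1:** every trajectory of the master system is bounded on $[0,\infty)$.

**Assumption 2:** $\varphi_0$ and $\varphi$ are bounded on bounded sets.

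An observer produces estimates $\hat x$ and $\hat\theta$. Its errors are denoted by
$$\varepsilon=x-\hat x,\qquad e=c^T\varepsilon,\qquad \tilde\theta=\theta-\hat\theta .$$
The aim is to show that $e\to0$ and $\tilde\theta\to0$ when there is no noise, and to bound $\tilde\theta$ when there is.

## III. Convergence of Adaptive Observers: Disturbance-Free Case

Let $\xi\equiv0$. Take $k$ such that $F=A-kc^T$ is Hurwitz, and put $H(p)=c^T(pI-F)^{-1}b$, where $p=d/dt$. The observer of [1] is
$$\dot{\hat x}=A\hat x+\varphi_0(y)+b\varphi(y)^T\hat\theta+k(y-c^T\hat x). \tag{2}$$
The signals $\omega=H(p)[\varphi]$ and $H(p)[\varphi^T\hat\theta]$ are realized as $\Omega^Tc$ and $c^Tw$, where
$$\dot\Omega=F\Omega+b\varphi(y)^T,\qquad \dot w=Fw+b\varphi(y)^T\hat\theta , \tag{3}$$
with arbitrary initial values. The augmented error and the adaptation law are
$$\hat e=e+c^Tw-\omega^T\hat\theta,\qquad \dot{\hat\theta}=\gamma\omega\hat e . \tag{4}$$
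(Equation (8) of [1] has $\dot{\tilde\theta}$ on the left. The proof there shows that (4) is meant.)

*Definition:* A bounded function $f:[0,\infty)\to\mathbb R^m$ is *PE* if, for some $\alpha,T>0$,
$$\int_t^{t+T}(f(s)^Tv)^2\,ds\ge\alpha|v|^2\qquad\text{for all } t\ge0,\ v\in\mathbb R^m. \tag{5}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\gamma>0$ and all initial conditions, system (1)–(4) satisfies:*

*i) all signals are bounded and $e(t)\to0$;*

*ii) if $\varphi$ is continuous, $\varphi(y(t))$ is PE, and $H$ vanishes nowhere on the imaginary axis (in particular, if $H$ is minimum phase), then $\hat\theta(t)\to\theta$.*

*Proof.* We use one elementary fact.

**(B)** If a homogeneous linear differential equation with constant coefficients has no characteristic root on the imaginary axis, then its only solution bounded on all of $\mathbb R$ is zero.

Indeed, the bounded complex solutions form a finite-dimensional space that is invariant under shifts, hence under $d/dt$. If it is nonzero, it contains an eigenfunction $z\exp(\lambda t)$, and boundedness forces $\operatorname{Re}\lambda=0$.

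*Step 1: boundedness.* Put $\eta=w-\Omega\hat\theta$, $\delta=\varepsilon+\eta-\Omega\tilde\theta$ and $d=c^T\delta$. From (1)–(4),
$$\dot\varepsilon=F\varepsilon+b\varphi(y)^T\tilde\theta,\qquad \dot\eta=F\eta-\Omega\dot{\hat\theta},\qquad \dot\delta=F\delta, \tag{6}$$
$$\hat e=c^T(\varepsilon+\eta)=\omega^T\tilde\theta+d. \tag{7}$$
Since $F$ is Hurwitz, $\Omega$ is bounded and $d$ decays exponentially. Given $y$ and $\Omega$, the remaining equations are linear, so solutions exist for all $t\ge0$. By (4) and (7),
$$\frac{d}{dt}|\tilde\theta|^2=-2\gamma\hat e(\hat e-d)\le\gamma(d^2-\hat e^2). \tag{8}$$
Hence $\tilde\theta$ is bounded and $\hat e,\dot{\hat\theta}\in L^2$. The stable equations for $\varepsilon$ and $w$ now have bounded inputs. So all states are bounded, and so are their derivatives.

*Step 2: the limit.* Take any sequence $t_j\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence the shifts $(y,\varepsilon,\eta,\tilde\theta)(t_j+\cdot)$ converge uniformly on compact intervals. Their limits $y_*,\varepsilon_*,\eta_*,\tilde\theta_*$ are bounded on $\mathbb R$.

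The shifts of an $L^2$ function tend to zero in $L^2$, hence in $L^1$, on each compact interval. Apply this to $\dot{\hat\theta}$ and $\hat e$, with the differential equations written in integral form. We obtain
$$\tilde\theta_*\equiv v\ \text{(a constant)},\qquad \dot\eta_*=F\eta_*,\qquad c^T(\varepsilon_*+\eta_*)=0 .$$
By (B), $\eta_*=0$, so $c^T\varepsilon_*=0$. In particular $e(t_j)\to0$ along the subsequence. Since the original sequence was arbitrary, (i) follows.

*Step 3: the constant is zero.* For continuous $\varphi$, the first equation of (6) also passes to the limit:
$$(pI-F)\varepsilon_*=bu,\qquad c^T\varepsilon_*=0,\qquad u:=\varphi(y_*)^Tv. \tag{9}$$
The polynomial
$$N(p)=c^T\operatorname{adj}(pI-F)\,b=H(p)\det(pI-F)$$
has no root on the imaginary axis. Applying $c^T\operatorname{adj}(pI-F)$ to the first equation of (9) gives
$$N(p)u=\det(pI-F)\,[c^T\varepsilon_*]=0,$$
so $u=0$ by (B). To justify the differentiations, first convolve $\varepsilon_*$ and $u$ with a smooth compactly supported kernel. This preserves boundedness and both equations. Every such smoothing of $u$ is therefore zero, and so is $u$.

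Finally, by (5),
$$\alpha|v|^2\le\int_0^T\big(\varphi(y(t_j+s))^Tv\big)^2ds\ \longrightarrow\ \int_0^Tu^2\,ds=0 .$$
Thus $\tilde\theta(t_j)\to v=0$ along the subsequence, which proves (ii). ∎

*Remark 1.* The proof in [1] takes the right-hand sides to be locally Lipschitz, which is more than the continuity used here. Assumption 2 alone does not suffice for (ii).

Take $\dot y=-y+\theta\varphi(y)$ with $\varphi(y)=\sin(1/y)$ and $\varphi(0)=0$. Let $k=0$, $\theta=0$ and $y(0)=1$. Then $H=1/(p+1)$. The regressor $\sin(\exp t)$ is PE, because the integral of its square over $[t,t+1]$ is positive and tends to $1/2$. However, $\omega=(C-\cos(\exp t))\exp(-t)$ lies in $L^2$. For $\delta(0)=0$ and $\tilde\theta(0)\neq0$,
$$\tilde\theta(t)=\tilde\theta(0)\exp\Big(-\gamma\int_0^t\omega^2ds\Big)\not\to0. \tag{10}$$

This completes the treatment of the main theorem. The rest of the paper reuses its proof for the other schemes of [1].

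**High-order tuner.** Let $H\not\equiv0$ have relative degree $r$. Fix $\lambda>0$, and put $W(p)=(p+\lambda)H(p)$ and $\varpi=\dot\omega+\lambda\omega$. The term $\varphi^T\hat\theta$ in (2) is replaced by $\nu=W(p)^{-1}[\varpi^T\hat\theta]$, and (4) is replaced by
$$\dot\psi=\varpi e,\qquad \dot X=(1+\mu|\varpi|^2)(\Gamma X+h\psi^T),\qquad\hat\theta=X^Tl. \tag{11}$$
Here $(l,\Gamma,h)$ is a minimal realization of $a(0)/a(p)$, with $a$ a Hurwitz polynomial of degree $r-2$. Let
$$\Gamma^TP+P\Gamma=-2I,\qquad \kappa=|l|+|P\Gamma^{-1}h| .$$
(In [1] these two formulas have $F$ for $\Gamma$, which does not match the dimension of $h$.) For $r\le2$ one takes $\hat\theta=\psi$, and $\kappa$ and $Z$ below are zero.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\mu>\kappa^2/(4\lambda)$ and all initial conditions:*

*i) $e,\psi,X$ are bounded and $e(t)\to0$; if $H$ is minimum phase, $\nu$ and $\hat x$ are bounded too;*

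*ii) under the hypotheses of Theorem 1(ii), $\hat\theta(t)\to\theta$.*

*Proof.* The Lyapunov estimate is the usual one for these tuners [12], [13]. Put $\tilde\psi=\theta-\psi$ and $Z=X+\Gamma^{-1}h\psi^T$. Since $l^T\Gamma^{-1}h=-1$, we have $\tilde\theta=\tilde\psi-Z^Tl$ and
$$\dot e=-\lambda e+\varpi^T\tilde\theta+d,\qquad \dot{\tilde\psi}=-\varpi e,\qquad \dot Z=(1+\mu|\varpi|^2)\Gamma Z+\Gamma^{-1}h\varpi^Te. \tag{12}$$
The first equation comes from $e=H(p)[\varphi^T\theta-\nu]$. Its transient $d$ solves $\det(pI-F)d=0$, so it decays exponentially with all its derivatives.

Let $2V=e^2+|\tilde\psi|^2+\operatorname{tr}Z^TPZ$, and let $|Z|$ be the Frobenius norm. Then
$$\begin{aligned}\dot V&\le-\lambda e^2+\kappa|e||\varpi||Z|-(1+\mu|\varpi|^2)|Z|^2+ed\\&\le-\Big(\lambda-\frac{\kappa^2}{4\mu}\Big)e^2-|Z|^2+ed .\end{aligned}$$
So $e,\tilde\psi,Z$ are bounded and $e,Z\in L^2$. Since $\varpi$ is bounded, (12) shows that their derivatives are bounded and that $\dot{\hat\theta}\in L^2$.

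Take limits of shifts of $(y,e,\Omega,\tilde\theta)$ as in Step 2. Then $e_*=0$, so $e\to0$, and $\tilde\theta_*\equiv v$. The first equation of (12) becomes $(p+\lambda)[c^T\Omega_*v]=0$, so $c^T\Omega_*v=0$ by (B). For continuous $\varphi$, the function $\Omega_*v$ therefore solves (9) in place of $\varepsilon_*$. Step 3 now gives (ii).

It remains to bound $\nu$. By (3), $\varpi$ has $r-1$ bounded derivatives. Repeated differentiation of (12) shows the same for $\hat\theta$. If $H$ is minimum phase, $W^{-1}$ is a polynomial of degree $r-1$ plus a stable proper part. Hence $\nu$ is bounded, and so are $\varepsilon$ and $\hat x$. ∎

*Remark 2.* In [1, Theorem 2(i)] all signals are said to be bounded, with no condition on the zeros. But if $H$ has a zero in the open right half-plane, the filter generating $\nu$ has unbounded free motions even for $\varphi\equiv0$.

**Output-dependent matrices.** Now let $A=A(y)$ in (1) and (2), let $k=k(y)$, and put $G(y)=A(y)-k(y)c^T$. The adaptation scheme is
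$$\begin{gathered}\dot\Omega=G(y)\Omega+b\varphi(y)^T,\qquad\dot\eta=G(y)\eta-\Omega\dot{\hat\theta},\qquad\omega=\Omega^Tc,\\ \hat e=y-c^T\hat x+c^T\eta,\qquad\dot{\hat\theta}=\gamma\omega\hat e .\end{gathered} \tag{13}$$
For constant $G=F$ this is (3), (4) written in the variable $\eta$.

**Assumption 3:** $A$ and $k$ are bounded on bounded sets. There are a $C^1$ function $V$ and constants $c_1,c_2,c_3>0$ such that, for all $y$ and $z$,
$$c_1|z|^2\le V(z)\le c_2|z|^2,\qquad \nabla V(z)^TG(y)z\le-c_3|z|^2 .$$

Thus, along any bounded signal $y(t)$, the transition matrix of $G(y(t))$ over a time $\tau$ has norm at most $C\exp(-c_0\tau)$, with $c_0>0$. A constant Hurwitz $G$ satisfies the assumption. The hypothesis on zeros takes the following form.

**Condition (Z):** if $y_*,z,u$ are bounded and continuous on $\mathbb R$, with $\dot z=A(y_*)z+bu$ and $c^Tz=0$, then $u=0$.

For constant $A$ and $k$, Step 3 proves (Z) whenever $H$ vanishes nowhere on the imaginary axis. Section V verifies it for the Lorenz system.

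**Theorem 3.** *Under Assumptions 1–3, for every $\gamma>0$ and all initial conditions, system (1), (2), (13) satisfies:*

*i) all signals are bounded and $e(t)\to0$;*

*ii) if $A$ and $\varphi$ are continuous, $\varphi(y(t))$ is PE and (Z) holds, then $\hat\theta(t)\to\theta$.*

*Proof.* Relations (6)–(8) hold with $G(y)$ in place of $F$, so Step 1 applies. In Step 2, variation of constants gives
$$|\eta_*(s)|\le C\exp(-c_0\tau)\,|\eta_*(s-\tau)|\qquad\text{for every }\tau>0 .$$
Hence $\eta_*=0$ again, and (i) follows. In case (ii), $k(y)e\to0$, so the limit satisfies $\dot\varepsilon_*=A(y_*)\varepsilon_*+bu$ and $c^T\varepsilon_*=0$. By (Z), $u=0$, and (5) gives $v=0$ as before. ∎

*Remark 3.* Theorem 3 differs from [1, Theorem 3] in two respects.

First, [1] puts no condition on the zeros in part (ii). Take a constant Hurwitz $A$, with $k=0$, $\varphi_0=0$, $\varphi\equiv1$ and $H=p/(p+1)^2$. The regressor is PE, but $\omega\in L^2$, so (10) applies.

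Second, [1] states the decrease of $V$ only for $y=c^Tz$, although its proof uses it along the master output. The weaker form is insufficient. Write $\ddot y+\dot y+y=\theta$ in the coordinates $x_1=y$, $x_2=\dot y-2\sin y$. This gives (1) with $\varphi_0=0$, $\varphi=1$, $b=(0,1)^T$ and
$$A(y)=\begin{bmatrix}g&1\\-1-qg&-q\end{bmatrix},\qquad g=\frac{2\sin y}{y},\qquad q=1+2\cos y .$$
The change of coordinates is smooth, bi-Lipschitz and fixes the origin. So a quadratic Lyapunov function of $(y,\dot y)$ meets the assumption printed in [1], with $k=0$. Yet $y\equiv\pi$ is a trajectory for $\theta=\pi$, and $A(\pi)$ has trace $1$. The filter for $\Omega$ therefore has unbounded solutions. The same example applies to [1, Theorem 5].

## IV. Robustness of Adaptive Observers: Noisy Measurements

In the noisy case $y$ is replaced by $y_r$ throughout (2) and (13). The adaptation law receives a leakage term with threshold $R>0$ (denoted $\theta^*$ in [1]):
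$$\dot{\hat\theta}=\gamma\omega\hat e-\rho\,\hat\theta,\qquad \rho=\min\big\{1,\max\{0,|\hat\theta|/R-1\}\big\}. \tag{14}$$
The noise enters the equation for $\varepsilon$ through the bounded term
$$\Delta=\big(A(y)-A(y_r)\big)x+\varphi_0(y)-\varphi_0(y_r)+b\big(\varphi(y)-\varphi(y_r)\big)^T\theta-k(y_r)\xi .$$
Let $\Xi$ be any solution of $\dot\Xi=G(y_r)\Xi+\Delta$, and put $M=\|\xi+c^T\Xi\|_\infty<\infty$. For constant $A$ and $k$ the next statement gives [1, Theorem 4]. In general it is the corrected form of [1, Theorem 5].

**Theorem 4.** *Under Assumptions 1–3, for every $\gamma,R>0$ and all initial conditions:*

*i) all signals are bounded, and from some time on $\tilde\theta$ stays in*
$$D=\Big\{\tilde\theta:\ |\tilde\theta|^2\le\max\big[(|\theta|+2R)^2,\ \gamma M^2+|\theta|^2\big]\Big\};$$

*ii) if $\xi\equiv0$ and $R>|\theta|$, then $e(t)\to0$;*

*iii) if, moreover, the hypotheses of Theorem 3(ii) hold, then $\hat\theta(t)\to\theta$.*

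*Proof.* The matrix $\Omega$ is bounded, and the remaining observer equations have linear growth, so solutions are global. Now $\dot\delta=G(y_r)\delta+\Delta$, and $\hat e=\omega^T\tilde\theta+d$ with $d=\xi+c^T\delta$. Since $2\tilde\theta^T\hat\theta=|\theta|^2-|\hat\theta|^2-|\tilde\theta|^2$, inequality (8) becomes
$$\frac d{dt}|\tilde\theta|^2\le\gamma(d^2-\hat e^2)+\rho\,\big(|\theta|^2-|\hat\theta|^2-|\tilde\theta|^2\big). \tag{15}$$

Because $\delta-\Xi\to0$, we have $\gamma d^2\le\gamma M^2+R^2$ for large $t$. Outside $D$ we have $|\hat\theta|>2R$ and $\rho=1$, so for such $t$ the right side of (15) is at most $-3R^2$. Hence $\tilde\theta$ reaches $D$ and stays there. Then $\hat e$ and $\dot{\hat\theta}$ are bounded, and so are $\eta$ and $\varepsilon$. This proves (i).

In case (ii), $d$ decays exponentially. Since $\rho>0$ only when $|\hat\theta|>R$, the last term of (15) is at most $-\rho(R^2-|\theta|^2)$. Integration gives $\hat e\in L^2$ and $\rho\in L^1$. As $0\le\rho\le1$, (14) gives $\dot{\hat\theta}\in L^2$. The limit argument used nothing else about the adaptation law, so (ii) and (iii) follow as in Theorem 3. ∎

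## V. Example: Adaptive Synchronization of the Lorenz Systems

The Lorenz transmitter considered in [1] has the form (1) with $\sigma,\beta>0$, $\varphi_0=0$, $\varphi(y)=y$ and
$$A(y)=\begin{bmatrix}-\sigma&\sigma&0\\0&-1&-y\\0&y&-\beta\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad c=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$
Assumption 1 holds because $x_1^2+x_2^2+(x_3-\sigma-\theta)^2$ decreases outside a bounded set. For $k=(0,\sigma,0)^T$, the symmetric part of $G(y)$ is $-\operatorname{diag}(\sigma,1,\beta)$. So Assumption 3 holds with $V=|z|^2$.

The filter is time-varying here, so the lemma on minimum phase transfer functions does not apply. Condition (Z), however, can be read off the matrix. If $z_1=0$, the first row gives $z_2=0$. The third row gives $\dot z_3=-\beta z_3$, so $z_3=0$ by (B). The second row then gives $u=0$. By Theorem 3, the noiseless observer recovers a constant $\theta$ along every trajectory on which $x_1$ is PE.

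## VI. Conclusions

The convergence theorem for the augmented error observer follows from inequality (8) and the limit system (9). Neither a lemma on filtered excitation nor a stability theorem for the gradient algorithm is required. For a continuous, persistently exciting regressor, only zeros on the imaginary axis have to be excluded. The same limit serves for the high-order tuner, for output-dependent matrices under Assumption 3 and Condition (Z), and for the robust law. As in the theorems of [1], no convergence rate is asserted.

## References

[1] V.O. Nikiforov, A.L. Fradkov, B.R. Andrievsky. Adaptive observer-based synchronization of nonlinear nonpassifiable systems. arXiv:math/0509650, 2005.

[2] A.L. Fradkov, H. Nijmeijer, A. Markov. Adaptive observer-based synchronization for communications. *Int. J. Bifurcation and Chaos*, 10(12), 2000.

[3] R.V. Monopoli. Model reference adaptive control with an augmented error signal. *IEEE Trans. Automat. Control*, 19, 1974, 474–484.

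[4] K.S. Narendra, A.M. Annaswamy. *Stable Adaptive Systems*. Prentice-Hall, 1989.

[5] S. Sastry, M. Bodson. *Adaptive Control: Stability, Convergence, and Robustness*. Prentice-Hall, 1989.

[6] I.M.Y. Mareels, M. Gevers. Persistency of excitation criteria for linear, multivariable, time-varying systems. *Math. Control Signals Systems*, 1, 1988, 203–226.

[7] R.S. Johnson, A. Saoud, R.G. Sanfelice. Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty. arXiv:2611.38237, 2026.

[8] B.M. Jenkins, A.M. Annaswamy, E. Lavretsky, T.E. Gibson. Convergence properties of adaptive systems and the definition of exponential stability. *SIAM J. Control Optim.*, 56, 2018, 2463–2484.

[9] Z. Artstein. Uniform asymptotic stability via the limiting equations. *J. Differential Equations*, 27, 1978, 172–189.

[10] T.-C. Lee, Z.-P. Jiang. A generalization of Krasovskii–LaSalle theorem for nonlinear time-varying systems: converse results and applications. *IEEE Trans. Automat. Control*, 50, 2005, 1147–1163.

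[11] F. Delli Priscoli, L. Marconi, A. Isidori. A new approach to adaptive nonlinear regulation. arXiv:math/0404511, 2004.

[12] A.S. Morse. High-order parameter tuners for the adaptive control of linear and nonlinear systems. In *Systems, Models and Feedback: Theory and Applications*, Birkhäuser, 1992.

[13] V.O. Nikiforov. Robust high-order tuner of simplified structure. *Automatica*, 35, 1999, 1409–1415.
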